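# A Short Proof of Tractability for Queries over Probabilistic Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kenig, Kimelfeld, Ping and Stoyanovich (PODS 2017) showed that itemwise Conjunctive Queries (CQs) have polynomial data complexity when preferences are drawn from the Repeated Insertion Model (RIM). The core of their result is an algorithm for the probability that a random ranking matches a fixed label pattern. We give a self-contained proof of the full theorem in which this core consists of two short lemmas. First, the probability that every position holds an item from a prescribed set obeys a one-line recurrence, obtained by deleting the item inserted last. Second, a left-to-right scan decides whether a ranking matches the pattern, and each of its polynomially many traces prescribes such sets. The argument also covers min/max conditions.

**Keywords:** Probabilistic Databases; Repeated Insertion Model; Label Patterns; Data Complexity

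## 1. INTRODUCTION

A probabilistic preference database stores random rankings next to ordinary relations. Kenig et al. [6] introduced this framework and studied the case where the rankings follow RIM [4], a family of distributions that includes the Mallows model [8]. Their main theorem states that every *itemwise* CQ can be evaluated in polynomial time [6, Theorem 4.4]. They derive it from an inference result: the probability that a RIM ranking of labeled items matches a fixed pattern is computable in polynomial time [6, Theorem 5.10].

The original proof of the inference result has three stages. It shows that a matching ranking has a unique *top matching*, and characterizes that matching (Lemmas 5.3 and 5.4 of [6]). For each candidate top matching, it then defines a modified insertion process. The matched items are placed before their turn, the other items are confined to legal ranges, and the insertion probabilities are re-indexed to compensate. Finally, it proves that the modified process agrees with RIM (Lemmas 5.6 and 5.7 of [6]).

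The modified process is needed because the proof names the matched items and must keep track of them before RIM has inserted them. We constrain *positions* instead, and undo the insertions. If each position has a set of permitted items, then removing the last inserted item simply removes one set from the list. What remains is a constraint of the same kind on the actual ranking of the previous step. It need not say anything meaningful about the pattern, so there is no invariant about matchings to maintain. The proof therefore splits into a lemma on RIM that does not mention patterns and a lemma on patterns that does not mention probability.

The closest later work is the Lifted Top Matching (LTM) algorithm of Cohen et al. [2]. Its cost is reported in [9] as $O(2^k m^k)$ for $m$ items and $k$ pattern nodes. We know LTM only from the abstract of [2] and the account in [9], so our step-by-step comparison is with [6]. We claim no speedup over LTM, and its table may well be related to ours. Ping et al. [9] give direct solvers for unions of two-label and bipartite patterns, and call LTM for general patterns.

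Several of our ingredients have precedents. The reduction from CQs to patterns is that of [6]. So is the idea of splitting the event according to the earliest match, whose positions our scan finds. The scan is a partially ordered automaton, and the decomposition of such an automaton's runs into loops and single steps is classical [1, 10]. Dynamic programs that follow positions through the insertions appear in [3, 5, 6, 9]. For the Mallows model, the probability of a given ordered partition of the items has a known closed form [7]. Our recurrence has the shape of the row expansion of a permanent, and is efficient for the same reason that this expansion is efficient when there are few distinct columns.

In summary, our contribution is a shorter proof. Section 3 states the main theorem and reduces it to inference. Sections 4.1–4.3 solve the inference problem, which completes the proof. Section 4.4 adds an $O(m^k)$ bound and the min/max extension [6, Theorem 5.11]. No earlier result is used in any proof. We do not revisit the separate hardness theorem of [6].

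## 2. PRELIMINARIES

We recall the definitions that we need from [6].

### 2.1 Rankings and RIM

A *ranking* $\boldsymbol\tau=\langle\tau_1,\dots,\tau_m\rangle$ lists a set of items without repetition, and $a\succ_{\boldsymbol\tau}b$ means that $a$ comes before $b$.

A model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ consists of a ranking $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$ of an item set $I$ and, for each $i\le m$, a probability distribution $\Pi(i,\cdot)$ on $\{1,\dots,i\}$. Let $\boldsymbol\tau^{(0)}$ be the empty ranking. The ranking $\boldsymbol\tau^{(i)}$ is obtained by inserting $\sigma_i$ into $\boldsymbol\tau^{(i-1)}$ so that it occupies position $j$, where $j$ is drawn from $\Pi(i,\cdot)$ independently of all earlier draws. The random ranking of the model is $\boldsymbol\tau^{(m)}$. The numbers $\Pi(i,j)$ are given as rationals in binary.

### 2.2 Databases and Queries

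A *preference schema* has ordinary relation symbols (*o-symbols*) and preference symbols (*p-symbols*). A tuple of a p-symbol has the form $(\mathbf s;a;b)$, and states that $a$ is preferred to $b$ in the *session* $\mathbf s$.

A **RIM**-*PPD* (probabilistic preference database) $E$ gives each o-symbol a finite relation. It gives each p-symbol a finite set of sessions, each with its own RIM model. A random *possible world* $D$ keeps the ordinary relations and draws a ranking $\boldsymbol\tau$ independently for each session $\mathbf s$. That session contributes the tuples $(\mathbf s;a;b)$ with $a\succ_{\boldsymbol\tau}b$.

A *Boolean CQ* $Q$ is a conjunction of atoms whose terms are variables or constants. The atoms are *o-atoms* or *p-atoms* according to their symbol. We write $D\models Q$ if some assignment to the variables makes every atom true in $D$. Assignments are understood to map each constant to itself. To *evaluate* $Q$ on $E$ is to compute $\Pr(D\models Q)$. The schema and the query are fixed, and $E$ is the input.

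## 3. EVALUATING ITEMWISE CQS

In this section we state the main theorem and reduce it to a question about one random ranking.

### 3.1 The Main Theorem

A p-atom has the form $P(\mathbf t;u;v)$. The variables in $\mathbf t$ are *session variables*. The terms $u$ and $v$ are *item terms*, and are called *item variables* if they are variables. The *o-graph* of $Q$ has the variables of $Q$ as nodes, with two variables adjacent when they share an o-atom.

**Definition 1 (Itemwise CQ [6]).** A CQ is *itemwise* if all its p-atoms have the same symbol $P$ and the same session terms $\mathbf t$, and every path in its o-graph between distinct item variables contains a session variable.

**Theorem 3.1.** *Every itemwise Boolean CQ, over any preference schema, can be evaluated on* **RIM**-*PPDs in polynomial time.*

### 3.2 Label Patterns

A *labeled RIM model* is a RIM model together with a finite set $\lambda(a)$ of labels for each item $a$. A *pattern* $g$ is a directed graph on a finite set $V$ of labels. A *matching* of $g$ in $\boldsymbol\tau$ is a map $\gamma:V\to I$, not necessarily injective, such that

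1. $v\in\lambda(\gamma(v))$ for every node $v$, and
2. $\gamma(u)\succ_{\boldsymbol\tau}\gamma(v)$ for every edge $u\to v$.

If such a map exists, then $\boldsymbol\tau$ *matches* $g$. We write $\Pr(g)$ for the probability that the random ranking matches $g$.

### 3.3 The Reduction

Let $Q$ be itemwise. If $Q$ has no p-atom, then it is an ordinary CQ over deterministic data, so assume that it has one.

Consider the sessions $\mathbf s$ of $P$ that can be obtained from $\mathbf t$ by substituting values for the session variables. Let $Q^{\mathbf s}$ be the result of applying this substitution throughout $Q$. Then $Q$ holds exactly when some $Q^{\mathbf s}$ holds, and the truth of $Q^{\mathbf s}$ depends only on the ranking of $\mathbf s$. By independence,

$$\Pr(D\models Q)=1-\prod_{\mathbf s}\bigl(1-\Pr(D\models Q^{\mathbf s})\bigr).\tag{1}$$

Fix $\mathbf s$. Let $V$ be the set of item terms of $Q^{\mathbf s}$, and let $g$ have an edge $u\to v$ for each atom $P(\mathbf s;u;v)$. Let $H$ be the set of assignments, from the variables of $Q^{\mathbf s}$ to the values and items of $E$, that satisfy all o-atoms of $Q^{\mathbf s}$. The number of variables is bounded, so $H$ can be listed in polynomial time. Label each item $a$ of the session by

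$$\lambda(a)=\{v\in V\mid h(v)=a\text{ for some }h\in H\}.$$

**Lemma 3.2.** *$D\models Q^{\mathbf s}$ if and only if the ranking of $\mathbf s$ in $D$ matches $g$.*

*Proof.* An assignment that satisfies $Q^{\mathbf s}$ belongs to $H$, and its restriction to $V$ is a matching.

Conversely, let $\gamma$ be a matching. For each $v\in V$ choose $h_v\in H$ with $h_v(v)=\gamma(v)$. In particular $H\neq\emptyset$, and $\gamma$ fixes the constants in $V$. The o-graph of $Q^{\mathbf s}$ is that of $Q$ with the session variables deleted, so each of its components contains at most one item variable. Define $h$ to equal $h_v$ on the component of each item variable $v$, and to equal one fixed member of $H$ on the other components. The variables of an o-atom lie in a single component, so $h$ agrees on them with a member of $H$ and satisfies the atom. Since $h=\gamma$ on $V$, it satisfies the p-atoms too. ∎

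The size of $g$ is bounded in terms of $Q$. It remains to compute $\Pr(g)$ in polynomial time for patterns of bounded size.

## 4. INFERENCE BY DELETION

Throughout this section we work with one labeled RIM model on $m$ items, and a pattern $g$ whose node set $V$ has size $k$.

### 4.1 Constraining Positions

A *word* is a sequence $w=w_1\cdots w_i$ of subsets of $I$, where $0\le i\le m$. A ranking $\langle a_1,\dots,a_i\rangle$ *fits* $w$ if $a_j\in w_j$ for all $j$. Define

$$p(w)=\Pr\bigl(\boldsymbol\tau^{(i)}\text{ fits }w\bigr),\qquad i=|w|.$$

The empty word has probability 1. We write $w_{-j}$ for $w$ with its $j$th letter deleted. We say that $w$ *has $r$ blocks* if $w=A_1^{n_1}\cdots A_r^{n_r}$, where $A^n$ stands for $n\ge0$ copies of the letter $A$.

**Lemma 4.1.** *Every word $w$ of length $i\ge1$ satisfies*

$$p(w)=\sum_{j\,:\,\sigma_i\in w_j}\Pi(i,j)\,p(w_{-j}).\tag{2}$$

*Consequently, for fixed $r$, the value $p(w)$ of a word with $r$ blocks is computable in polynomial time.*

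*Proof.* The item $\sigma_i$ is inserted at position $j$ with probability $\Pi(i,j)$, independently of $\boldsymbol\tau^{(i-1)}$. In that case, $\boldsymbol\tau^{(i)}$ fits $w$ exactly when $\sigma_i\in w_j$ and $\boldsymbol\tau^{(i-1)}$ fits $w_{-j}$. This proves (2).

Deleting a letter from $A_1^{n_1}\cdots A_r^{n_r}$ lowers one exponent. The recurrence therefore reaches at most $(m+1)^r$ words, which we evaluate in order of length. If $N$ is the product of the denominators in $\Pi$, then every value is an integer multiple of $N^{-m}$ in $[0,1]$, and so has polynomially many bits. ∎

### 4.2 Scanning a Ranking

We read a ranking from left to right, and mark a node when the current item carries its label and all its parents were marked at earlier steps. Formally, let $pa(v)$ be the set of nodes with an edge to $v$. For $S\subseteq V$ and $a\in I$, put

$$\mathsf{next}(S,a)=S\cup\{v\in V\cap\lambda(a)\mid pa(v)\subseteq S\}.$$

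The *trace* of $\boldsymbol\tau$ is the sequence $S_0\subseteq\dots\subseteq S_m$ given by $S_0=\emptyset$ and $S_j=\mathsf{next}(S_{j-1},\tau_j)$.

**Lemma 4.2.** *A ranking matches $g$ if and only if its trace has $S_m=V$.*

*Proof.* If $S_m=V$, map each node to the item at which it is first marked. That item carries the node's label, and the node's parents were marked strictly earlier. Hence the map is a matching.

Conversely, let $\gamma$ be a matching. We show by induction on $j$ that $\gamma(v)=\tau_j$ implies $v\in S_j$. The parents of $v$ are mapped to items before $\tau_j$, so they lie in $S_{j-1}$ by induction. Since $v\in\lambda(\tau_j)$, we get $v\in S_j$. ∎

### 4.3 Summing over Traces

**Theorem 4.3.** *For fixed $k$, the probability $\Pr(g)$ is computable in polynomial time, given a labeled RIM model and a pattern $g$ with $k$ nodes.*

*Proof.* For a chain $\mathbf S=(\emptyset=S_0\subseteq\dots\subseteq S_m)$ of subsets of $V$, define a word $w^{\mathbf S}$ of length $m$ by

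$$w^{\mathbf S}_j=\{a\in I\mid \mathsf{next}(S_{j-1},a)=S_j\}.$$

By the definition of a trace, a ranking has trace $\mathbf S$ exactly when it fits $w^{\mathbf S}$. Each ranking has one trace, so Lemma 4.2 gives

$$\Pr(g)=\sum_{\mathbf S\,:\,S_m=V}p\bigl(w^{\mathbf S}\bigr).\tag{3}$$

The sum has $m^k$ terms, since a chain ending in $V$ is specified by the step at which each node enters. A chain grows in at most $k$ steps. The other steps form at most $k+1$ intervals, and on each of these the pair $(S_{j-1},S_j)$, and hence the letter $w^{\mathbf S}_j$, is constant. Thus $w^{\mathbf S}$ has $2k+1$ blocks, and Lemma 4.1 computes each term in polynomial time. ∎

Equation (1), Lemma 3.2 and Theorem 4.3 together prove Theorem 3.1.

**Example 4.4.** Let $\boldsymbol\sigma=\langle a,b,c\rangle$. Give the label $x$ to the items of $X=\{a,c\}$ and the label $y$ to the item of $Y=\{b\}$, and let $g$ be $x\to y$. The words in (3) with no empty letter are $XYI$, $XXY$ and $YXY$. Recurrence (2) gives $p(XY)=\Pi(2,2)$, $p(YI)=\Pi(2,1)$ and $p(YXY)=0$, as well as

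$$p(XYI)=\Pi(3,1)\,p(YI)+\Pi(3,3)\,p(XY),$$

$$p(XXY)=\bigl(\Pi(3,1)+\Pi(3,2)\bigr)\,p(XY).$$

The total is $\Pi(2,2)+\Pi(2,1)\Pi(3,1)$, which is the probability that $b$ is not first. The intermediate word $YI$ is not the word of any chain. This causes no difficulty, because (2) holds for all words. ∎

### 4.4 Running Time and Min/Max Conditions

We record two supplements that are not needed for the main theorem. Their proofs are in the appendix.

The algorithm of [6] spends $O(m^{k+2})$ operations on each of up to $m^k$ candidate matchings. By sharing the table of Lemma 4.1 among chains, we obtain the exponent reported for LTM.

**Theorem 4.5.** *For fixed $k\ge2$, the probability $\Pr(g)$ is computable with $O(m^k)$ arithmetic operations.*

Next, let $L$ be a fixed set of labels, each carried by some item. For $l\in L$, let $\alpha(l)$ and $\beta(l)$ be the first and last positions of the ranking that hold an item labeled $l$. A *min/max condition* is a computable predicate $\varphi(\alpha,\beta)$.

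**Theorem 4.6.** *For fixed $g$, $L$ and $\varphi$, the probability that the random ranking matches $g$ and satisfies $\varphi$ is computable in polynomial time, where an evaluation of $\varphi$ counts as one step.*

This is Theorem 5.11 of [6], with its unit-cost convention made explicit.

## 5. CONCLUDING REMARKS

The tractability of itemwise CQs rests on two facts. Positional constraints with few blocks are closed under undoing an insertion, and the event of matching a pattern is a disjoint union of polynomially many such constraints. The counting in Theorem 4.3 uses only that the scan has boundedly many states and changes state boundedly often. A natural next question is which larger query languages over preferences admit such a scan.

## APPENDIX

## A. PROOFS OF THE SUPPLEMENTS

### A.1 Proof of Theorem 4.5

**Theorem 4.5.** *For fixed $k\ge2$, the probability $\Pr(g)$ is computable with $O(m^k)$ arithmetic operations.*

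*Proof.* As in (3), $1-\Pr(g)$ is the sum of $p(w^{\mathbf S})$ over the chains with $S_m\ne V$. Group these chains by their distinct members $\emptyset=T_0\subsetneq\dots\subsetneq T_d$. The number of groups depends only on $k$, and $d\le k-1$ because $T_d\neq V$.

Fix a group. Put $A_c=\{a\mid\mathsf{next}(T_c,a)=T_c\}$ and $B_c=\{a\mid\mathsf{next}(T_{c-1},a)=T_c\}$. We tabulate $p$, indexed by exponent vectors, on all words

$$A_0^{n_0}B_1^{e_1}A_1^{n_1}\cdots B_d^{e_d}A_d^{n_d},\qquad n_c\ge0,\quad e_c\in\{0,1\},$$

of length at most $m$. This table is closed under deletion and has at most $2^d(m+1)^{d+1}=O(m^k)$ entries. The chains of the group correspond one-to-one to the entries of length $m$ with all $e_c=1$.

All deletions within one block give the same word. Hence (2) collapses to at most $2d+1$ terms, each with a coefficient that is a sum of $\Pi(i,j)$ over an interval of $j$. After computing the prefix sums of the rows of $\Pi$ with $O(m^2)$ operations, each entry costs $O(1)$ operations. ∎

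### A.2 Proof of Theorem 4.6

**Theorem 4.6.** *For fixed $g$, $L$ and $\varphi$, the probability that the random ranking matches $g$ and satisfies $\varphi$ is computable in polynomial time, where an evaluation of $\varphi$ counts as one step.*

*Proof.* Consider a chain $\mathbf S$ ending in $V$ and maps $\alpha,\beta:L\to\{1,\dots,m\}$ with $\alpha\le\beta$. From each letter $w^{\mathbf S}_j$, keep only the items that, for every $l\in L$,

- carry $l$ if $j\in\{\alpha(l),\beta(l)\}$, and
- do not carry $l$ if $j<\alpha(l)$ or $j>\beta(l)$.

A ranking fits the resulting word exactly when its trace is $\mathbf S$ and its first and last positions are given by $\alpha$ and $\beta$. These events are disjoint for distinct triples $(\mathbf S,\alpha,\beta)$. The required probability is the sum of their probabilities over the at most $m^{k+2|L|}$ triples for which $\varphi(\alpha,\beta)$ holds.

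At most $k+2|L|$ positions are growth steps of $\mathbf S$ or values of $\alpha$ or $\beta$, and the letter is constant on every interval that avoids them. Each word therefore has $2(k+2|L|)+1$ blocks, and Lemma 4.1 applies. ∎
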